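# Nearly Tight Lower Bounds for Combinatorial Pure Exploration of Minimum Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the combinatorial pure exploration problem Best-Set, a learner samples $n$ Gaussian arms to find the best set in a family $\mathcal F$. Chen, Gupta, Li, Qiao and Wang (COLT 2017) gave an instance-wise lower bound and an algorithm that exceeds it by a factor of roughly $\ln|\mathcal F|\le n$. They showed that this factor is necessary for a random set system. For matroids, a logarithmic factor suffices.

We show that the factor is nearly tight for minimum $s$–$t$ cuts with nonnegative weights. On a suitable graph with at most $n$ edges, every algorithm exceeds the instance-wise bound by a factor of $n/(\ln n)^{O(\ln\ln n)}$ on some instances. The same holds for bipartite perfect matchings once a single outside option is added. Both results follow from a query lower bound: estimating the maximum flow of a known $n$-arc network with unknown $0/1$ capacities, even to additive error $n^{1-o(1)}$, requires reading $n^{1-o(1)}$ capacities.

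## 1 Introduction

In a stochastic multi-armed bandit, each arm has an unknown reward distribution from which a learner can sample. In pure exploration, the learner must identify an optimal decision with high confidence and pays for every sample. The following combinatorial version goes back to S. Chen et al. (2014).

**Definition 1.1 (Best-Set).** An instance $\mathcal C$ consists of $n$ unit-variance Gaussian arms with unknown means $\mu_i$, and a known family $\mathcal F$ of sets of arms. A unique set $O\in\mathcal F$ maximizes $\mu(O)=\sum_{i\in O}\mu_i$. An algorithm is *$\delta$-correct* if it outputs $O$ with probability at least $1-\delta$ on every instance.

Chen, Gupta, Li, Qiao and Wang (2017), henceforth CGLQW, introduced the quantity

$$\mathsf{Low}(\mathcal C)=\inf\Big\{\sum_i\tau_i\ :\ \tau>0,\ \sum_{i\in O\triangle A}\frac1{\tau_i}\le(\mu(O)-\mu(A))^2\ \ \forall A\in\mathcal F\Big\}.\tag{1}$$

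Their Theorem 1.6 states that, for $\delta<0.1$, every $\delta$-correct algorithm takes $\Omega(\mathsf{Low}(\mathcal C)\ln\delta^{-1})$ samples in expectation on $\mathcal C$. Their Theorem 1.8 achieves

$$O\Big(\mathsf{Low}(\mathcal C)\big[\ln\delta^{-1}+\ln\Delta^{-1}(\ln\ln\Delta^{-1}+\ln|\mathcal F|)\big]\Big),\tag{2}$$

where $\Delta$ is the gap between the two best sets. We call the term added to $\ln\delta^{-1}$ the *overhead*.

Their Theorem 1.9 shows that an overhead of $\Omega(n)$ can be necessary. The family used there is a random packing with no known efficient optimization algorithm. One might therefore hope for a much smaller overhead on structured, efficiently solvable families. We consider two such families.

1. **(Cuts)** The arms are the edges of an undirected graph with two terminals. The mean of an arm is minus the weight of the edge. The family $\mathcal F$ consists of the edge boundaries of the vertex sets that separate the terminals.

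2. **(Assignment with an outside option)** The arms are the edges of a bipartite graph and one extra arm $o$. The family $\mathcal F$ consists of the perfect matchings and the set $\{o\}$. For example, a firm may assign its workers to jobs or contract out the whole project.

### 1.1 Our Results

Let $\Lambda(n)=(\ln n)^{C\ln\ln n}=n^{o(1)}$, where $C$ is a sufficiently large absolute constant.

#### 1.1.1 A Nearly Linear Overhead

**Theorem 1.2.** For every sufficiently large $n$, there is a simple graph with at most $n$ edges whose cut family $\mathcal F$ has the following property. For every $\delta\in(0,0.1)$ and every $\delta$-correct algorithm, there are instances $\mathcal C_1,\mathcal C_2,\dots$ on $\mathcal F$ on which the algorithm takes

$$\Omega\Big(\mathsf{Low}(\mathcal C_k)\Big(\ln\delta^{-1}+\frac{n}{\Lambda(n)}\Big)\Big)$$

samples in expectation. These instances have nonnegative edge weights and a common optimal set, and $\mathsf{Low}(\mathcal C_k)\to\infty$.

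**Theorem 1.3.** The same statement holds for assignment with an outside option, with at most $n$ arms.

**Comparison with previous bounds.** Since $\ln|\mathcal F|\le n$, the term $\ln|\mathcal F|$ in (2) cannot be replaced by $(\ln|\mathcal F|)^{1-\epsilon}$ for either family, for any fixed $\epsilon>0$. Indeed, our instances can be scaled to have $\Delta=1/n$, and then (2) is optimal on them up to a factor $\Lambda(n)^{O(1)}$.

For a matroid of rank $k$ with arm gaps $\Delta_i$, Chen, Gupta and Li (2016) use $O(\sum_i\Delta_i^{-2}(\ln\delta^{-1}+\ln k+\ln\ln\Delta_i^{-1}))$ samples. Also $\sum_i\Delta_i^{-2}\le\mathsf{Low}$, by Theorem 1.7 of CGLQW. So the overhead depends logarithmically on $n$ for spanning trees and almost linearly for cuts.

We know of no earlier polynomial lower bound on the overhead for cuts. We do not determine whether $\Lambda(n)$ can be removed, and Theorem 1.3 makes no claim about matchings without the outside option.

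#### 1.1.2 A Query Lower Bound for Maximum Flow

**Theorem 1.4.** For every sufficiently large power of two $N$, there are a directed network with $N(\ln N)^{O(\ln\ln N)}$ arcs, an integer $\theta$, an integer $q\ge N/(\ln N)^{O(1)}$, and distributions $\mathcal D_0,\mathcal D_1$ on $0/1$ capacity vectors such that:

1. Under $\mathcal D_z$, the minimum cut equals $\theta+zN$ with probability $1-o(1)$.
2. Every adaptive algorithm that reads fewer than $q$ capacities distinguishes $\mathcal D_0$ from $\mathcal D_1$ with advantage $o(1)$.

All nodes other than the source and the sink have degree $(\ln N)^{O(1)}$.

### 1.2 Our Techniques

The argument of CGLQW uses exponentially many candidates for the optimal set. We instead fix one candidate and make it hard to verify, because verifying it requires estimating a flow value.

**Bits that a flow can read but a query algorithm cannot.** We give the vertices of a high-girth graph hidden colors, each with a parity and a depth in $[m]$. Flow passes from depth $j$ to depth $j+1$ along edges that preserve parity. These edges are mixed with decoys. The flow serves all vertices at once in a network of size $\mathrm{poly}(m)$ per vertex. A query algorithm that finds no cycle loses a factor of two at each depth.

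**Hiding a group of arcs.** We use these parities as one-time pads. This replaces $b$ arcs by a gadget with $b\cdot\mathrm{poly}(m)$ arcs that has the same effect on cuts and reveals almost nothing to $b^{\Omega(1)}$ queries.

**Iterating.** We regroup the new arcs at random and hide them again. Each round multiplies the size by a polylogarithmic factor. It also shrinks the ratio $R$ between $N$ and the query bound to $R^{1-\Omega(1)}$. Hence $O(\ln\ln N)$ rounds suffice.

### 1.3 Other Related Work

Katz-Samuels et al. (2020) replace the union bound over $\mathcal F$ by a Gaussian width. Their lower bound for that term concerns non-interactive maximum likelihood procedures, whereas ours applies to all algorithms. Simchowitz et al. (2017) study moderate-confidence lower bounds for best-arm and top-$k$ identification. The gap-entropy conjecture for the best arm was recently resolved by Aronow et al. (2026) and Yao et al. (2026).

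The closest techniques come from sublinear-time matching. Behnezhad, Roghani and Rubinstein (2023) hide a chain of useful edges among decoys, and in later work (2024) they use recursion to pass the birthday barrier. We borrow both ideas. Our active edges play the role of the pseudo-edges of Azarmehr et al. (2025). They prove that estimating the matching size of a $k$-vertex graph to within $\epsilon k$ needs nearly $k^2$ pair queries for small constant $\epsilon$. If each pair is an arm, that additive error is only $O(\sqrt n)$. We need the error and the query bound both to be nearly $n$, so our host graph is sparse and known to the algorithm.

The gadget of Section 4 is a form of packed secret sharing (Franklin and Yung, 1992) in which a minimum cut does the decoding. Lemma 3.2 is a case of the product theorem of Maurer, Pietrzak and Renner (2007), and we include a proof.

## 2 Preliminaries

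**Networks.** A network is a directed multigraph with capacities in $\{0,1\}$, a source $s$ with no entering arcs, and a sink $t$ with no leaving arcs. The *cost* of a node set $S$ with $s\in S$ and $t\notin S$ is the total capacity leaving $S$.

A *gadget* is a network in which some nodes, including $s$ and $t$, are terminals. Its *cut function* maps each placement of the terminals inside or outside $S$ to the least cost over placements of the other nodes. A gadget $X$ *simulates* a gadget $Y$ with *offset* $\theta$ if the cut function of $X$ equals that of $Y$ plus $\theta$. Substituting $X$ for $Y$ inside a larger gadget adds $\theta$ to the cut function of the larger gadget. This remains true if some terminals are identified.

**Queries.** The *advantage* of an algorithm on two random objects is the absolute difference between its acceptance probabilities. The objects are *$(h,\eta)$-indistinguishable* if every adaptive algorithm with at most $h$ queries has advantage at most $\eta$. It suffices to consider deterministic algorithms.

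We use the Chernoff bound $\Pr[|X-d|>\epsilon d]\le2e^{-\epsilon^2d/3}$ for a binomial $X$ with mean $d$ and $\epsilon\le1$. We also use the following classical fact.

**Lemma 2.1 (Erdős and Sachs, 1963).** For $D\ge4$ and $g\ge3$, there is a simple $D$-regular graph with girth at least $g$ and at most $D^g$ vertices.

## 3 Random Pads on a High-Girth Graph

### 3.1 Construction

In Sections 3 and 4, $m$ is a sufficiently large integer, $r$ is a positive integer, and

$$D=m^{16},\qquad p=m^{-8},\qquad h=m^{4r}.$$

We assume $h^{28}\le2^{m/2}$. Fix a $D$-regular graph $H$ with girth at least $4r+3$ and with $b\le D^{4r+3}\le h^{28}$ vertices.

**Colors.** A color is an element $c\in[2m]$. Its *depth* is $\lceil c/2\rceil$ and its *parity* is $c\bmod2$. Its *level-$i$ truncation* is $c|_i=\min(c,2i+1)$. Thus $c|_{m-1}$ reveals the depth of $c$, and it hides only the parity of a color of depth $m$.

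For $j\in[m-1]$, a *$j$-move* from $c$ tosses a fair coin and acts as follows.

- **Heads.** If the depth is at most $j$, stay at $c$. Otherwise move to a uniform color of depth greater than $j$.
- **Tails.** If the depth is less than $j$, stay at $c$. If it is $j$, move to $c+2$. If it is $j+1$, move to $c-2$. Otherwise move to a uniform color of depth greater than $j+1$.

The transition matrix $M_j$ of a $j$-move is symmetric, and it has two properties.

- **(M1)** If $c$ has depth at most $j$ and $M_j(c,c')>0$, then $c'$ has the parity of $c$ and depth at most $j+1$.
- **(M2)** If $c$ has depth $j$, then $M_j(c,c+2)=1/2$.

**The real system.** Each vertex $v$ of $H$ has $m^2$ *slots* $(v,\kappa)$, with independent uniform colors $c(v,\kappa)$. Its *pad* is $P_v=\sum_\kappa c(v,\kappa)\bmod2$.

Independently of the colors and of each other, the edges of $H$ are *active* with probability $p$. Each active edge $uv$ gets an independent uniform *tag* $(\kappa,j)\in[m^2]\times[m-1]$. It is then *open* with probability $M_j(c(u,\kappa),c(v,\kappa))$, independently given the colors and tags.

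There are two kinds of query. An edge query reveals whether the edge is active and, if so, its tag and whether it is open. A vertex query reveals $P_v$ and all the truncations $c(v,\kappa)|_1$.

**The ideal system** is the same, except that the pads are fair bits independent of each other and of everything else.

### 3.2 Indistinguishability

**Lemma 3.1.** The real and ideal systems are $(h,1/4)$-indistinguishable.

*Proof.* Fix a deterministic algorithm. We generate either system step by step, so that the two runs agree until one of three failures occurs.

**Step 1: the explored region grows as a forest.** Draw the active graph $G$ and its tags. A query *touches* its vertex, or the two ends of its edge. Let $v_1,v_2,\dots$ be the at most $2h$ touched vertices in order. Let $U_i$ be the set of vertices within $G$-distance $r$ of $\{v_1,\dots,v_i\}$.

When $v_i$ is touched, we *expose* the vertices of $U_i\setminus U_{i-1}$ in order of distance from $v_i$. The algorithm does not see this. The first kind of failure occurs if a vertex has two exposed $G$-neighbors when its turn comes.

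Suppose this happens to a vertex $w$ at distance $a\le r$ from $v_i$. By the girth bound, the only neighbor of $w$ within distance $a$ of $v_i$ is its predecessor on the shortest path from $v_i$, if there is one. So $w$ has a neighbor $u\in U_{i-1}$ other than that predecessor. Since $w\notin U_{i-1}$, a shortest path from $u$ to $\{v_1,\dots,v_{i-1}\}$ has length exactly $r$ and avoids $w$.

Join the path from $v_i$ to $w$, the edge $wu$, and this last path. The resulting walk does not backtrack and has length in $[r+1,2r+1]$, so it is a path. Its interior vertices are within distance $r$ of $w$, so none of them has been touched. In particular, none of its edges has been queried.

Any two vertices of $H$ are joined by at most one path of length at most $2r+1$. Given the algorithm's view, the unqueried edges are independently active with probability $p$. A union bound over pairs of touched vertices bounds the probability of this failure by $2h^2p^{r+1}=2m^{-8}$.

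**Step 2: generating the colors.** Consider the exposure of $w$. Suppose it has one exposed $G$-neighbor $u$, and that $uw$ has tag $(\kappa,j)$. We make $(w,\kappa)$ a child of $(u,\kappa)$ through a *link of type $j$*, and we declare $uw$ open with probability $1/(2m)$.

We draw an independent *seed* for the link, consisting of the randomness of a $j$-move and a uniform $y\in[2m-1]$. Let $c'$ be the result of the move from the parent's color $c$. If the edge is open, the child gets color $c'$. Otherwise it gets $y$ when $y<c'$, and $y+1$ when $y\ge c'$.

This gives the correct joint law. For every color $c''$,

$$\Pr[\text{open},\,c'']=\frac{M_j(c,c'')}{2m},\qquad\Pr[\text{not open},\,c'']=\frac{1-M_j(c,c'')}{2m}.$$

All other slots of $w$ are *roots* and have fresh uniform colors. If $w$ has no exposed neighbor, all its slots are roots. We first draw only the level-$(m-1)$ truncations of the roots. The second kind of failure occurs if none of them has depth $m$. Over all vertices, this has probability at most $b(1-1/m)^{m^2-1}\le2be^{-m}$.

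Otherwise we draw $P_w$ as a fair bit, and then draw the parities of the depth-$m$ roots of $w$. In the ideal system these parities are uniform. In the real system they are uniform subject to the colors of $w$ summing to $P_w$ modulo 2. Both rules give the correct law, and this last draw is the only place where the two systems differ.

**Step 3: answering queries lazily.** Edge queries and pads can be answered directly. A vertex query also makes a *request of level 1* at each slot of the vertex. In general, a request of level $i$ asks for the level-$i$ truncation of the slot's color.

At a child, this truncation is determined by $c'|_i$, $y$, and whether the edge is open. To find $c'|_i$ across a link of type $j$, we make one request at the parent.

- If $i<j$, then $c'|_i=c|_i$. We request level $i$ without looking at the coin.
- If $i\ge j$, we *inspect* the coin. We request level $j$ on heads and level $j+1$ on tails. The reply and the seed determine $c'$.

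A root can answer every request of level below $m$. The third kind of failure occurs if a root receives a request of level $m$.

We stop at the first failure. Until then, the parities of depth-$m$ roots are never consulted. So the stopped run has the same law in both systems, and the advantage is at most the probability of failure. Moreover, each coin is fair given the run before its first inspection.

**Step 4: requests rarely reach level $m$.** Call a link of type $j$ *leading* if all links between it and its root have type greater than $j$. For $j<m$, let $Z_j$ count the leading links of type $j$ whose coin is inspected. Let $Z_m$ count the roots that receive a request of level $m$.

Take an object counted by $Z_{j+1}$. Its lower slot, or the root itself, received a request of level at least $j+1$. Trace this request downward to its origin, where the level was 1.

A link of type greater than $j$ passes on requests of level at most $j$ unchanged. So the trace must reach a link of type at most $j$, and the first such link sent up a request of level at least $j+1$. This link therefore has type exactly $j$, its coin was inspected, and the coin shows tails. It is also leading.

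Distinct objects counted by $Z_{j+1}$ have disjoint subtrees, so they yield distinct links. Hence $Z_{j+1}$ is at most the number of tails among the inspected leading links of type $j$. Whether a link is leading is known before its coin is inspected, so

$$\mathbb E Z_{j+1}\le\tfrac12\,\mathbb E Z_j .$$

There are at most $b$ links, so $\mathbb EZ_m\le b2^{1-m}$.

The three failure probabilities sum to at most $2m^{-8}+2be^{-m}+b2^{1-m}$. This is at most $1/4$, because $b\le2^{m/2}$. ∎

### 3.3 Reducing the Error

The *combined system* consists of $m$ independent copies on the same graph $H$. Each query goes to every copy. The algorithm sees all the answers, except that it sees only the XOR $\bar P_v$ of the $m$ pads of $v$.

**Lemma 3.2.** The combined system with all copies real and the combined system with all copies ideal are $(h,2^{-m})$-indistinguishable.

*Proof.* Fix a deterministic algorithm that makes exactly $h$ queries. Let $\alpha_I$ be its acceptance probability when the copies in $I\subseteq[m]$ are ideal and the others are real. One ideal copy already makes the bits $\bar P_v$ uniform and independent of the rest. So $\alpha_I$ is the same for all nonempty $I$.

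For a transcript $\sigma$ of one copy, including its pads, let $f(\sigma)$ and $g(\sigma)$ be the probabilities that the real and ideal systems give these answers to these queries. Then

$$\alpha_\emptyset-\alpha_{[m]}=\sum_I(-1)^{|I|}\alpha_I=\sum_{(\sigma_1,\dots,\sigma_m)}\ \prod_{i=1}^m\big(f(\sigma_i)-g(\sigma_i)\big),$$

where the last sum ranges over the accepting runs.

Set $V(\sigma)=|f(\sigma)-g(\sigma)|$ for transcripts of length $h$. For shorter transcripts, set

$$V(\sigma)=\max_{\text{query}}\sum_{\text{answer}}V(\sigma,\text{query},\text{answer}).$$

Then $V(\emptyset)$ is twice the best advantage against one copy, so $V(\emptyset)\le1/2$ by Lemma 3.1. The sum of $\prod_iV(\sigma_i)$ over all partial runs does not increase when one more query is made. Hence $|\alpha_\emptyset-\alpha_{[m]}|\le V(\emptyset)^m\le2^{-m}$. ∎

## 4 Hiding a Group of Arcs

**Lemma 4.1.** There are a gadget with at most $m^{21}b$ arcs and terminals $s$, $t$ and $a_v,a'_v$ for $v\in V(H)$, an integer $\theta$, and a randomized map $\mathrm{Enc}$ from $\{0,1\}^{V(H)}$ to capacity vectors of the gadget, such that the following hold for every $x$.

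1. With probability at least $1-2^{-m}$, the gadget with capacities $\mathrm{Enc}(x)$ simulates the $b$ arcs $a_v\to a'_v$ of capacities $x_v$, with offset $\theta$.
2. $\mathrm{Enc}(x)$ and $\mathrm{Enc}(0)$ are $(h,2^{1-m})$-indistinguishable by queries to single capacities.
3. Each $a_v$ has just one arc, which leaves it. Each $a'_v$ has just one arc, which enters it. Non-terminals have degree at most $3D$.

The encoding draws a real combined system. We build the gadget from three parts.

### 4.1 Supply Networks

Fix a copy, an index $\kappa$ and a parity $\pi$, and write $c(v)$ for $c(v,\kappa)$. The *supply network* has inner nodes $\langle v,j\rangle$ for $v\in V(H)$ and $j\in[m]$, and output terminals $o_v$. It has the following arcs.

- There are $3m$ parallel arcs $s\to\langle v,1\rangle$. They have capacity 1 exactly when $c(v)$ has depth 1 and parity $\pi$.
- The arcs $\langle v,j\rangle\to\langle v,j+1\rangle$ and $\langle v,m\rangle\to o_v$ have capacity 1.
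- For each ordered pair of adjacent vertices $u,v$ and each $j<m$, there is a *cross arc* $\langle u,j\rangle\to\langle v,j+1\rangle$. It has capacity 1 exactly when $uv$ is open with tag $(\kappa,j)$.

**Good event.** Suppose $c(u)$ has depth $j$, $c(v)=c(u)+2$, and $uv$ is open with tag $(\kappa,j)$. Then we call $u$ a *supplier* of $v$, and $v$ a *customer* of $u$.

Condition on the color of a vertex. By (M2), its number of suppliers (if its depth exceeds 1) and its number of customers (if its depth is below $m$) are each binomial with mean

$$d=Dp\cdot\frac1{m^2(m-1)}\cdot\frac1{2m}\cdot\frac12\ \ge\ \frac{m^4}4 .$$

Let $\mathcal E$ be the event that all these numbers lie in $(1\pm\frac1{4m})d$, for all copies and all $\kappa$. The Chernoff bound gives

$$\Pr[\overline{\mathcal E}]\le4m^3b\,e^{-m^2/192}\le2^{-m}.$$

**Lemma 4.2.** On $\mathcal E$, the supply network simulates the arcs $s\to o_v$ with offset 0, where $s\to o_v$ has capacity 1 exactly when $c(v)$ has parity $\pi$.

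*Proof.* Fix a placement of the terminals. Let $k$ count the vertices $v$ of parity $\pi$ with $o_v\notin S$. We show that the least cost is $k$.

For the upper bound, put an inner node in $S$ exactly when it is reachable from $s$ through arcs of capacity 1. By (M1) and induction on $j$, the node $\langle v,j\rangle$ is reachable only if $c(v)$ has parity $\pi$ and depth at most $j$. Only output arcs contribute to the cost, so the cost is at most $k$.

For the lower bound, it suffices to construct a feasible flow that delivers one unit to every $o_v$ of parity $\pi$. Each vertex $v$ of parity $\pi$ and depth $j$ sends one unit along $\langle v,j\rangle\to\dots\to\langle v,m\rangle\to o_v$. Now process the depths $j=m,\dots,2$ in order. For each such $v$ of depth $j$, the node $\langle v,j\rangle$ draws its total outflow in equal parts from the nodes $\langle u,j-1\rangle$ of its suppliers.

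Let $F_j$ be the largest outflow at depth $j$. On $\mathcal E$, the ratio of any customer count to any supplier count is at most $1+1/m$. So $F_m\le1$ and $F_j\le1+(1+1/m)F_{j+1}$, which gives $F_j\le3m$ for all $j$. The source arcs can therefore feed depth 1, and each cross arc carries at most $3m/(d/2)\le1$. ∎

### 4.2 Switches

A *switch* from $u$ to $u'$, controlled by a bit $y$, has one inner node $w$. It has unit arcs $w\to u$, $w\to u'$ and $u\to t$. It also has an arc $s\to w$ of capacity $y$ and an arc $s\to u$ of capacity $1-y$.

Let $\alpha,\alpha'\in\{0,1\}$ indicate whether $u,u'\in S$. If $y=0$, the least cost is $\alpha+(1-\alpha)=1$. If $y=1$, it is

$$\alpha+\min\{1,\ (1-\alpha)+(1-\alpha')\}=1+\alpha(1-\alpha').$$

So the switch simulates an arc $u\to u'$ of capacity $y$, with offset 1.

### 4.3 Proof of Lemma 4.1

For $v\in V(H)$, let $y_1,\dots,y_{m^3}$ be the parities of its slots in all copies. Their XOR is $\bar P_v$. Create nodes $[i,\sigma]$ for $0\le i\le m^3$ and $\sigma\in\{0,1\}$, and a node $w_v$. Connect them by:

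- unit arcs $a_v\to[0,0]$ and $w_v\to a'_v$;
- for all $i\ge1$ and all $\sigma,\sigma'$, a switch from $[i-1,\sigma]$ to $[i,\sigma']$, controlled by the indicator of $y_i=\sigma\oplus\sigma'$;
- arcs $[m^3,\sigma]\to w_v$ of capacity $\sigma\oplus x_v\oplus\bar P_v$.

View the switches as arcs. The unique path of capacity 1 from $a_v$ reaches $[m^3,\bar P_v]$, and the next arc has capacity $x_v$. So the maximum flow from $a_v$ to $a'_v$ is $x_v$, and this is the least cost when $a_v\in S$ and $a'_v\notin S$. For the other placements the least cost is zero: put all inner nodes outside $S$ if $a_v\notin S$, and inside $S$ if $a'_v\in S$. Thus we have simulated the $b$ desired arcs, with total offset $\theta=4m^3b$ from the switches.

It remains to replace the arcs leaving $s$, whose capacities would reveal the parities. For each triple $(i,\sigma,\sigma')$ there are $b$ switches, one for each $v$. We replace their $b$ arcs $s\to w$ by one supply network, and their $b$ arcs $s\to u$ by a supply network of the opposite parity. Part 1 now follows from Lemma 4.2.

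The gadget contains $8m^3$ supply networks, each with at most $mDb$ arcs, and $O(m^3b)$ other arcs. The total is at most $m^{21}b$. Part 3 holds by construction.

For part 2, observe that, given $x$, each capacity is determined by one query to the combined system. The vector $x$ enters only through the bits $x_v\oplus\bar P_v$. With ideal pads, the law of the capacities would therefore not depend on $x$. Applying Lemma 3.2 once for $x$ and once for $0$ completes the proof. ∎

## 5 Query Lower Bound for Maximum Flow

Reading more than $h$ arcs of a gadget may reveal all $b$ capacities that it hides. The next lemma lets us spread these capacities over many gadgets of the previous round.

**Lemma 5.1.** Let $\nu$ items be partitioned into blocks of size at most $a$, where $a\ge2$. Let $b$, $u$, $h\ge8$ and $k=uh/8$ be positive integers with $\nu/k\ge(ab)^2$. Then the items can be partitioned into groups of size $b$, with the last possibly smaller, so that the union of any $k$ or fewer groups meets fewer than $u$ blocks in more than $h$ items.

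*Proof.* Cut a uniformly random ordering of the items into consecutive groups. A violation gives $k$ groups, $u$ blocks, and $h$ items from each of these blocks that all lie in those groups. Since $u\le k\le\nu/4$ and $uh=8k$, its probability is at most

$$\binom\nu k\binom\nu u a^{uh}\Big(\frac{kb}\nu\Big)^{uh}\le\Big(\frac{e\nu}k\Big)^{2k}\Big(\frac k\nu\Big)^{4k}=\Big(\frac{ek}\nu\Big)^{2k}<1.\qquad∎$$

**Proof of Theorem 1.4.**

*Parameters.* Let $m$ be the least power of two with $m\ge2\log_2N$. Set $q_1=1$, and write $R_\ell=N/q_\ell$. While $R_\ell\ge m^{800}$, let $h_\ell$ be the largest power of $m^4$ with $h_\ell^{200}\le R_\ell$, and set

$$q_{\ell+1}=q_\ell h_\ell/8 .$$

Since $h_\ell\ge m^4$, maximality gives $h_\ell^{400}>R_\ell$. Hence $R_{\ell+1}\le R_\ell/\sqrt{h_\ell}\le R_\ell^{1-1/800}$. The process therefore stops after $L=O(\ln\ln N)$ rounds, with $q:=q_{L+1}>N/m^{800}$.

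The thresholds $h_\ell$ are nonincreasing, and $h_\ell^{28}\le N\le2^{m/2}$. So Lemma 4.1 applies with $h=h_\ell$ and some $b_\ell\le h_\ell^{28}$.

*Construction.* The network $G_0$ consists of $N$ parallel arcs $s\to t$, all of capacity $z$. To obtain $G_\ell$, partition the arcs of $G_{\ell-1}$ into *$\ell$-groups* of size $b_\ell$. Replace each group by a gadget from Lemma 4.1, which we call an *$\ell$-block*, using independent encodings. If the last group is smaller, its unused terminals become inner nodes and their bits are set to zero.

The 1-groups are arbitrary. For $1\le\ell<L$, choose the $(\ell+1)$-groups by Lemma 5.1, with $a=h_\ell^{34}$, $b=b_{\ell+1}$, $u=q_\ell$, $h=h_\ell$ and $k=q_{\ell+1}$. The lemma applies because each $\ell$-block has at most $m^{21}b_\ell\le h_\ell^{34}$ arcs, and

$$\nu/k\ge R_{\ell+1}\ge h_\ell^{199}\ge(ab)^2.$$

The partitions do not depend on the capacities, so $G_L$ is a fixed graph. Let $\mathcal D_z$ be the law of its capacities.

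*Size and cut value.* Each round multiplies the number of arcs by at most $2m^{21}$, so $G_L$ has $N(\ln N)^{O(\ln\ln N)}$ arcs. By part 3 of Lemma 4.1, all nodes other than $s$ and $t$ have degree at most $3D$.

The total number $J$ of blocks in all rounds is $N^{1+o(1)}=o(2^m)$. So with probability $1-o(1)$, every block simulates its group. The minimum cut is then $\theta+zN$, where $\theta$ is the sum of the offsets.

*Removing one round.* Consider an algorithm that reads capacities of $G_\ell$. We simulate it with access to $G_{\ell-1}$. In each $\ell$-block, answer the first $h_\ell$ distinct queries from a fresh sample of $\mathrm{Enc}(0)$. If a further arc of the block is queried, read the capacities $x$ of the corresponding $\ell$-group. From then on, answer from a sample of $\mathrm{Enc}(x)$ conditioned on the earlier answers. If those answers are impossible under $\mathrm{Enc}(x)$, continue arbitrarily.

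To bound the error, fix the capacities of $G_{\ell-1}$, which makes the blocks independent. Change the blocks from real to simulated one at a time, treating all other blocks as the algorithm's own randomness. By Lemma 4.1, the law of the view before the block's $(h_\ell+1)$-th answer changes by at most $2^{1-m}$ in total variation. Given a view that is possible for the real block, the continuation has the same law in both cases. Each block therefore contributes error at most $2^{1-m}$.

*Counting reads.* Start with an algorithm that reads fewer than $q$ arcs of $G_L$. Its simulator reads fewer than $q/h_L\le q_L$ of the $L$-groups.

Suppose an algorithm reads fewer than $q_{\ell+1}$ of the $(\ell+1)$-groups. By Lemma 5.1, it exceeds $h_\ell$ queries in fewer than $q_\ell$ of the $\ell$-blocks. So its simulator reads fewer than $q_\ell$ of the $\ell$-groups.

Since $q_1=1$, the last simulator reads nothing of $G_0$, and its output does not depend on $z$. The original algorithm thus has advantage at most $2J\cdot2^{1-m}=o(1)$. ∎

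## 6 Worst-Case Lower Bounds for Best-Set

Fix the network of Theorem 1.4. Let $\nu$ be its number of arcs, and let $\mathrm{val}(x)$ be its minimum cut under capacities $x$.

### 6.1 From Queries to Samples

**Lemma 6.1.** Let $\mathcal F$ be a family on at most $n$ arms, where $n\ge N$. Let $O\in\mathcal F$ and $z\in\{0,1\}$. Suppose each capacity vector $x$ determines a vector $\mu(x)$ such that:

- (a) each coordinate of $\mu(x)$ depends on at most one capacity, and changes by at most 1 when that capacity changes;
- (b) if $\mathrm{val}(x)=\theta+zN$, then $O$ beats every other set by at least $N/2$;
- (c) if $\mathrm{val}(x)=\theta+(1-z)N$, then some set is strictly better than $O$.

Let $\gamma=q/(100n)$ and $0<\lambda\le\gamma$. For every $\delta$-correct algorithm with $\delta<0.1$, there is an $x$ as in (b) such that, on the instance $\mathcal C$ with means $\lambda\mu(x)$, the algorithm takes $\Omega(\mathsf{Low}(\mathcal C)\,q^3N^2/n^4)$ samples in expectation.

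*Proof.* Let $B=\lfloor(2\gamma/\lambda)^2\rfloor$ and $T=qB/4$. Say that the algorithm *accepts* if it outputs $O$ after at most $T$ samples.

Suppose its expected number of samples is at most $T/10$ for every $x$ as in (b). By Markov's inequality, it accepts each such instance with probability at least $0.8$.

It accepts each instance as in (c) with probability at most $0.1$. If the optimum of that instance is not unique, this follows by perturbing the means, since the acceptance probability is continuous in them.

We now simulate the first $T$ samples by reading capacities. By (a), each arm has at most two possible means, and they differ by at most $\lambda$. By Pinsker's inequality, the two laws of its first $B$ samples are at total variation distance at most $\lambda\sqrt B/2\le\gamma$. They can therefore be written as $(1-\gamma)Q+\gamma Q_0$ and $(1-\gamma)Q+\gamma Q_1$.

So we can generate these samples exactly while reading the arm's capacity with probability only $\gamma$. The expected number of such reads is at most $q/100$. We abort if there are more than $q/2$, which happens with probability at most $0.02$. If an arm is sampled more than $B$ times, we also read its capacity. This adds at most $T/B=q/4$ reads.

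The simulation reads fewer than $q$ capacities and distinguishes $\mathcal D_0$ from $\mathcal D_1$ with advantage at least $0.6$. This contradicts Theorem 1.4. Hence for some $x$ as in (b), the expected number of samples exceeds

$$T/10=\Omega\big(q^3/(n^2\lambda^2)\big).$$

For this instance, $\tau_i=4n/(\lambda N)^2$ is feasible in (1). So $\mathsf{Low}(\mathcal C)\le4n^2/(\lambda N)^2$, and the lemma follows. ∎

### 6.2 Proofs of Theorems 1.2 and 1.3

We first verify the hypotheses of Lemma 6.1 for both families.

**Cuts.** Replace each arc $e=(u,v)$ by undirected edges $uv$, $ut$ and $sv$ of weight $x_e$, and an edge $st$ of weight $1-x_e$. Let $\alpha,\alpha'$ indicate whether $u,v\in S$. These four edges contribute

$$x_e\big(|\alpha-\alpha'|+\alpha+1-\alpha'\big)+1-x_e=1+2x_e\,\alpha(1-\alpha')$$

to the cut. So the minimum $s$–$t$ cut has weight $\nu+2\,\mathrm{val}(x)$. Subdivide every edge, giving both halves its weight. This makes the graph simple and preserves the minimum.

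Let $k$ be the number of vertices other than $s$ and $t$. For each such vertex $v$, add $N$ to the weights of $sv$ and $vt$, creating these edges if necessary. This adds $kN$ to every $s$–$t$ cut. Finally, attach a new vertex $s^*$ to $s$ by an edge $o$ of weight $\nu+2\theta+kN+N$.

Let $\mathcal F$ be the family of $s^*$–$t$ cuts, let $\mu(x)$ be minus the weight vector, and let $O=\{o\}$. Any other cut that separates $s^*$ from $s$ costs at least $2N$ more than $O$. The best cut that keeps them together has weight $\nu+2\,\mathrm{val}(x)+kN$. This is $N$ more than the weight of $O$ when $\mathrm{val}(x)=\theta+N$, and $N$ less when $\mathrm{val}(x)=\theta$. So (a)–(c) hold with $z=1$.

**Assignment with an outside option.** For each arc $e$, create a left vertex $L_e$ and a right vertex $R_e$, joined by an edge of weight 1. Add the following edges.

- Join $L_e$ to $R_f$ with weight $x_e$ whenever the head of $e$ is the tail of $f$.
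- If $e$ leaves $s$, join $R_e$ to a new left vertex with weight 1.
- If $e$ enters $t$, join $L_e$ to a new right vertex with weight $x_e$.

Consider the subgraph of weight-1 edges and its matching $\{L_eR_e\}$. Vertex-disjoint augmenting paths for this matching correspond to arc-disjoint $s$–$t$ trails of capacity 1. So the maximum weight of a matching is $\nu+\mathrm{val}(x)$.

Add a zero-weight copy of the graph with its sides exchanged, and join each vertex to its copy by a zero-weight edge. Every matching of the original graph now extends to a perfect matching of the same weight. By the degree bound in Theorem 1.4, the graph has $\nu(\ln N)^{O(1)}$ edges. Give the outside arm $o$ the weight $\nu+\theta+N/2$, and let $O=\{o\}$. Then (a)–(c) hold with $z=0$.

**Choice of parameters.** Both families have at most $N(\ln N)^{C'\ln\ln N}$ arms, for an absolute constant $C'$. Given $n$, let $N$ be the largest power of two that is at most $n/(\ln n)^{C'\ln\ln n}$. Then there are at most $n$ arms, and $q^3N^2/n^4\ge n/\Lambda(n)$ when $C$ is large enough.

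Apply Lemma 6.1 with $\lambda=\gamma,\gamma/2,\gamma/3,\dots$ to obtain $\mathcal C_1,\mathcal C_2,\dots$. All these instances have the optimal set $\{o\}$. Their gaps $\Delta$ tend to zero, and (1) implies $\mathsf{Low}\ge\Delta^{-2}$, so $\mathsf{Low}(\mathcal C_k)\to\infty$. The lemma gives the term $\mathsf{Low}(\mathcal C_k)\,n/\Lambda(n)$, and Theorem 1.6 of CGLQW gives the term $\mathsf{Low}(\mathcal C_k)\ln\delta^{-1}$. ∎
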